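\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{A sharp safeguard condition for the convergence of the multivariate spectral HS--PRP method on symmetric nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The multivariate spectral HS--PRP method for $F(x)=0$ scales the residual by componentwise secant quotients, truncated to an interval $[\ell,u]$. Its known convergence theorem allows the iterates to stagnate because the search directions become orthogonal to the gradient of $\|F\|^2$. We ask whether this can happen when $F$ is strongly monotone. We show that the truncated secant rule corrects itself: its directions are descent directions on average. As a result, if the Jacobian is symmetric with eigenvalues at least $\ell$, the unmodified method converges from every starting point, and R-linearly when the line search tolerances decay geometrically. The same holds when the Jacobian has a moderate skew-symmetric part, and for every strongly monotone system in two unknowns. The bound $\ell$ cannot be replaced by $\theta\ell$ for any $\theta<1$. Without symmetry, the method can converge to a non-solution however large the modulus of monotonicity is relative to $\ell$.
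\end{abstract}
\textbf{Keywords}: Nonlinear equations, multivariate spectral method, derivative-free line search, symmetric Jacobian, global convergence, counterexamples\\[2mm]
\textbf{Mathematics Subject Classification}: 65H10, 90C06, 90C56.

\section{Introduction}
Let $F:\R^n\to\R^n$ be continuously differentiable, with Jacobian $J$. This paper concerns methods for the system
\begin{equation}\label{eq:prob}
F(x)=0
\end{equation}
that store only a few vectors and use no derivatives. Progress is measured by the merit function $f(x)=\frac12\|F(x)\|^2$.

The spectral residual methods of La Cruz, Mart\'inez and Raydan \cite{lmr} and of Cheng and Li \cite{cl} search along $\pm F(x_k)$. They can stagnate only where $\ip{F}{JF}=0$, so they solve every strongly monotone system. Grapiglia and Chorobura \cite{gc} gave two methods of this type that need $O(|\log\varepsilon|)$ evaluations on such systems. Birgin and Mart\'inez \cite{bm} admit other directions, under an angle condition that they enforce by occasional random choices.

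The multivariate spectral method of Han, Yu and Guan \cite{hyg} replaces the scalar step size by a diagonal matrix $B_k$ built from componentwise secant quotients. For monotone equations it has been globalized by hyperplane projections \cite{ynm,m18}. Mohammad \cite{m22} combined it with a hybrid of the Hestenes--Stiefel (HS) and Polak--Ribi\`ere--Polyak (PRP) parameters and with the line search of \cite{cl}, without projections. For the resulting method, \texttt{hybrid+}, he showed that
\begin{equation}\label{eq:alt}
\liminf_{k\to\infty}\|F(x_k)\|=0\qquad\text{or}\qquad
\liminf_{k\to\infty}\ip{J(x_k)^TF(x_k)}{B_kF(x_k)}=0 .
\end{equation}
Here positive definiteness of $J$ and $B_k$ does not exclude the second alternative. For instance, $\ip{J^TF}{BF}=0$ for
\[
J=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\operatorname{diag}(1,14),\qquad F=(4,-1)^T .
\]
Thus \eqref{eq:alt} does not show that the method solves even a symmetric positive definite linear system. We know of no later result that settles this.

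Our aim is to decide whether \texttt{hybrid+} can stagnate on a strongly monotone system. Let $S(x)$ and $K(x)$ be the symmetric and skew-symmetric parts of $J(x)$, and let $\ell$ be the lower safeguard on the secant quotients ($\ell=10^{-10}$ in \cite{m22}). We prove global and R-linear convergence under the condition
\begin{equation}\label{eq:main}
\lambda_{\min}(S(x))\ \ge\ \ell+\|K(x)\|\qquad\text{for all }x .
\end{equation}
In particular, \eqref{eq:main} holds for the gradient of any $\ell$-strongly convex $C^2$ function, whatever its condition number. We also show that the coefficient of $\ell$ in \eqref{eq:main} is optimal, and that the coefficient of $\|K\|$ is optimal up to a factor of $17$. So the diagonal method can fail on strongly monotone systems that the scalar methods solve.

Symmetry of $J$ is usually exploited by spending an extra evaluation of $F$ to approximate $\nabla f$, as in Li and Fukushima \cite{lf}. No such evaluation is made here. Instead we use an energy inequality for the secant rule (Lemma \ref{lem:key}). It plays the role that the self-correcting property of Byrd and Nocedal \cite{bn} plays for BFGS, and it uses symmetry in a way suggested by the theory of threshold networks of Goles and Olivos \cite{go}.

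Section 2 recalls the algorithm. Section 3 contains the convergence results, Section 4 the examples of stagnation, and Section 5 the conclusions. Norms are Euclidean or spectral, and superscripts denote components. For vectors, $a\circ b$ and $a/b$ are taken componentwise, and $\one=(1,\dots,1)^T$. We write $F_k=F(x_k)$ and $f_k=f(x_k)$.

\section{Algorithm}
Fix $0<\ell\le1\le u$ and put $\pi(h)=\max\{\ell,\min\{h,u\}\}$. With $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$, the directions of \cite{m22} are $d_0=-F_0$ and
\begin{equation}\label{eq:dir}
d_{k+1}=-B_{k+1}F_{k+1}+\beta_{k+1}d_k,\qquad
\beta_{k+1}=\frac{\max\{0,\ip{F_{k+1}}{y_k}\}}{\max\{\ip{d_k}{y_k},\|F_k\|^2\}} .
\end{equation}
Here $B_{k+1}=\operatorname{diag}(1/b^i_{k+1})$, where $b^i_{k+1}=\pi(y_k^i/s_k^i)$ if $s_k^i\neq0$ and $b^i_{k+1}=1$ otherwise.

\begin{algorithm}[\texttt{hybrid+}, \cite{m22}]\label{alg}
Choose $x_0\in\R^n$, constants $\rho,\sigma,\eta_{\min},\eta_{\max}\in(0,1)$, and positive numbers $\tau_k$ with $\sum\tau_k<\infty$. Set $C_0=f_0$, $Q_0=1$ and $k=0$.
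\begin{description}
\item[Step 1.] If $F_k=0$, stop. Otherwise compute $d_k$.
\item[Step 2.] For $\lambda=1,\rho,\rho^2,\dots$, test first $s=\lambda d_k$ and then $s=-\lambda d_k$ in
\begin{equation}\label{eq:ls}
f(x_k+s)\le C_k+\tau_k-\sigma\|s\|^2 .
\end{equation}
Let $s_k=\pm\lambda_kd_k$ be the first vector that passes, and set $x_{k+1}=x_k+s_k$.
\item[Step 3.] Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and set
\[
Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_k(C_k+\tau_k)+f_{k+1}}{Q_{k+1}} .
\]
Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

We call step $k$ \emph{forward} if it is accepted with the sign $+$, and \emph{backward} otherwise. We assume that $F_k\ne0$ for all $k$, since otherwise the problem is solved. Put
\[
\Delta_k=C_k+\tau_k-f_{k+1},\qquad D_k=\|d_k\|/\|F_k\| .
\]
The next lemma collects standard properties of this line search; compare \cite{cl,m22}.

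\begin{lemma}\label{lem:basic}
Step 2 terminates, and
\begin{equation}\label{eq:C}
f_k\le C_k,\qquad \Delta_k\ge\sigma\|s_k\|^2,\qquad C_{k+1}\le C_k+\tau_k-(1-\eta_{\max})\Delta_k .
\end{equation}
Moreover, $\{f_k\}$ converges, $s_k\to0$, and
\begin{equation}\label{eq:D}
\beta_{k+1}\le\frac{\|F_{k+1}\|\|y_k\|}{\|F_k\|^2},\qquad
D_{k+1}\le\frac1\ell+\frac{\|y_k\|}{\|F_k\|}D_k .
\end{equation}
\end{lemma}
\begin{proof}
If $f_k\le C_k$, then \eqref{eq:ls} holds for all small $s$, because $\tau_k>0$. Hence $\Delta_k\ge\sigma\|s_k\|^2$. Step 3 gives $C_{k+1}=C_k+\tau_k-\Delta_k/Q_{k+1}$ with $1\le Q_{k+1}\le1/(1-\eta_{\max})$, so \eqref{eq:C} follows by induction. Therefore $\{C_k\}$ converges and $\sum\Delta_k<\infty$. This implies that $s_k\to0$ and that $f_{k+1}=C_k+\tau_k-\Delta_k$ converges. Finally, \eqref{eq:D} follows from \eqref{eq:dir} and $\|B_{k+1}\|\le1/\ell$.
\end{proof}

\section{Convergence Analysis}
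We make two assumptions.

\begin{assumption}\label{as1}
$F$ is continuously differentiable, and there is $\mu>0$ such that $S(x)\succeq\mu I$ for all $x\in\R^n$.
\end{assumption}
\begin{assumption}\label{as2}
Either \eqref{eq:main} holds or $n\le2$.
\end{assumption}

Condition \eqref{eq:main} gives $S(x)\succeq\mu I$ with $\mu=\ell$. Under Assumption \ref{as1} we have $\ip{F(x)-F(x')}{x-x'}\ge\mu\|x-x'\|^2$, and \eqref{eq:prob} has a unique solution $x^*$ \cite{or}. In particular $\mu\|x_k-x^*\|\le\|F_k\|$, so the iterates are bounded.

When the steps become very short, $F$ and $J$ hardly change, but $B_k$ keeps changing. This motivates a definition. Given a matrix $A$ and a vector $v\ne0$, a \emph{frozen orbit} of $(A,v)$ is a sequence $z_j=\zeta_j\circ v$, $j\ge1$, with $\zeta_j\in[1/u,1/\ell]^n$ and
\begin{equation}\label{eq:frozen}
1/\zeta^i_{j+1}=\pi\bigl((Az_j)^i/z_j^i\bigr)\qquad\text{whenever }v^i\ne0 .
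\end{equation}
The orbit is \emph{stalled} if $\ip{v}{Az_j}=0$ for every $j$. Without truncation, \eqref{eq:frozen} is the multiplicative iteration $z\mapsto z\circ v/(Az)$ for $Az=v$, known in image reconstruction \cite{dm}. We impose no sign condition on the entries of $A$.

The first lemma shows that along a frozen orbit the directions $-z_j$ are descent directions on average.

\begin{lemma}\label{lem:key}
Let $A$ have symmetric part $S$ and skew-symmetric part $K$, let $\{z_j\}$ be a frozen orbit of $(A,v)$, and put $c=1/\ell+1/u$.
\begin{enumerate}
\item[(i)] If $\lambda_{\min}(S)\ge\ell+\|K\|$, then for every $N\ge1$,
\begin{equation}\label{eq:avg}
c\sum_{j=1}^N\ip{v}{Az_j}\ \ge\ \Bigl(\frac{N\ell}{u^2}-\frac{\|A\|}{2\ell^2}\Bigr)\|v\|^2 .
\end{equation}
In particular, the orbit is not stalled.
\item[(ii)] If $n\le2$ and $S$ is positive definite, the orbit is not stalled.
\end{enumerate}
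\end{lemma}
\begin{proof}
(i) Let $a\in[1/u,1/\ell]$, $h\in\R$ and $a'=1/\pi(h)$. We claim that
\begin{equation}\label{eq:scalar}
h(a+a'-c)\le\ell a .
\end{equation}
If $h\le\ell$, the left side is $h(a-1/u)\le\ell(a-1/u)$. If $h\ge u$, it is $h(a-1/\ell)\le0$. In the remaining case it is $1-h(c-a)\le1-\ell(c-a)=\ell(a-1/u)$. This proves the claim.

Write $z=z_j$ and $z'=z_{j+1}$. For each $i$ with $v^i\neq0$, take $a=\zeta_j^i$ and $h=(Az)^i/z^i$ in \eqref{eq:scalar}, and multiply by $a(v^i)^2$. We obtain
\[
(Az)^i(z+z'-cv)^i\le\ell(z^i)^2 .
\]
If $v^i=0$, both sides vanish. Summing over $i$ gives
\begin{equation}\label{eq:sum}
c\ip{v}{Az}\ge\ip{z+z'}{Az}-\ell\|z\|^2 .
\end{equation}
Put $H=S-\ell I\succeq\|K\|I$ and $\|w\|_H^2=\ip{w}{Hw}$. The right side of \eqref{eq:sum} equals
\[
\tfrac12\|z\|_H^2-\tfrac12\|z'\|_H^2+\Bigl(\tfrac12\|z+z'\|_H^2+\ip{z'}{Kz}\Bigr)+\ell\ip{z}{z'} .
\]
Both $z$ and $z'$ have the sign pattern of $v$, and $\ip{z}{z'}\ge\|v\|^2/u^2$. Hence $\|z+z'\|^2\ge2\|z\|\|z'\|$, and the term in parentheses is nonnegative. It follows that
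\[
c\ip{v}{Az_j}\ge\tfrac12\|z_j\|_H^2-\tfrac12\|z_{j+1}\|_H^2+\frac{\ell}{u^2}\|v\|^2 .
\]
Summing over $j$ and using $\|z_{N+1}\|_H^2\le\|A\|\|v\|^2/\ell^2$ yields \eqref{eq:avg}.

(ii) Suppose that the orbit is stalled. The nonzero vectors $z_1,z_2$ are orthogonal to $A^Tv\ne0$, and $\ip{z_1}{z_2}>0$. Thus $n=2$ and $z_2=\alpha z_1$ with $\alpha>0$. For every real $h$ we have $h\,(1/\pi(h)-1/\ell)\le0$. Multiplying and summing as in (i) gives $\ip{z_2-v/\ell}{Az_1}\le0$. So $\alpha\ip{z_1}{Az_1}\le0$, a contradiction.
\end{proof}

The next lemma extracts a stalled orbit from the actual iterates. The estimate of the slope is the usual one for two-sided searches \cite{lmr,m22}. The additional point is to pass to the limit along all subsequent iterations at once.

\begin{lemma}\label{lem:limit}
Let $\mathcal K$ be an infinite set of indices. Suppose that, as $k\to\infty$ in $\mathcal K$, we have $x_k\to\bar x$, the numbers $D_k$ stay bounded, and
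\[
\|s_{k+j}\|/\|F_k\|\to0\qquad\text{for each fixed }j\ge0 .
\]
Then $(J(\bar x),v)$ has a stalled frozen orbit for some unit vector $v$.
\end{lemma}
\begin{proof}
Put $A=J(\bar x)$. By a diagonal argument we may assume that, along $\mathcal K$,
\[
F_k/\|F_k\|\to v,\qquad B_{k+j}\to\operatorname{diag}(\zeta_j)\quad(j\ge1).
\]
Let $z_j=\zeta_j\circ v$. For each fixed $j\ge0$ we have $x_{k+j}\to\bar x$, $y_{k+j}=o(\|F_k\|)$ and $F_{k+j}/\|F_k\|\to v$. By \eqref{eq:D} and induction on $j$, the numbers $D_{k+j}$ stay bounded and $\beta_{k+j+1}\to0$. Consequently
\[
d_{k+j}/\|F_k\|\to-z_j\ne0\qquad(j\ge1).
\]

Fix $j\ge1$. We have $y_{k+j}=\bar Js_{k+j}$, where $\bar J$ is the mean of $J$ over the step, and $\bar J\to A$. If $v^i\neq0$, then $s^i_{k+j}\neq0$ for large $k$, and
\[
y_{k+j}^i/s_{k+j}^i=(\bar Jd_{k+j})^i/d_{k+j}^i\to(Az_j)^i/z_j^i .
\]
Since $\pi$ is continuous, \eqref{eq:frozen} holds.

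Next, $\lambda_{k+j}=\|s_{k+j}\|/\|d_{k+j}\|\to0$. So for large $k$ both signs were rejected at $\lambda=\lambda_{k+j}/\rho$. As $C_{k+j}\ge f_{k+j}$, the mean value theorem gives
\[
\pm\ip{F(\xi_\pm)}{J(\xi_\pm)d_{k+j}}>-\sigma\lambda\|d_{k+j}\|^2
\]
at points $\xi_\pm$ with $\|\xi_\pm-x_{k+j}\|\le\|s_{k+j}\|/\rho=o(\|F_k\|)$. Dividing by $\|F_k\|^2$ and passing to the limit, we get $\mp\ip{v}{Az_j}\ge0$. Hence the orbit is stalled.
\end{proof}

\begin{theorem}\label{thm:global}
Under Assumptions \ref{as1} and \ref{as2}, the iterates of Algorithm \ref{alg} converge to $x^*$ for every starting point and every choice of the remaining parameters.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}, $\{f_k\}$ converges. Suppose that its limit is positive. Since $s_k\to0$ and the iterates are bounded, $\|s_k\|/\|F_k\|\to0$ and $\|y_k\|/\|F_k\|\to0$. Then $\{D_k\}$ is bounded by \eqref{eq:D}. Lemma \ref{lem:limit} applies to any convergent subsequence of $\{x_k\}$ and contradicts Lemma \ref{lem:key}. Thus $F_k\to0$, and so $x_k\to x^*$.
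\end{proof}

To obtain a rate we need to control $D_k$ when $F_k\to0$. This is not automatic: the residual may rise sharply during a backward step, and the HS denominator is then inactive.

\begin{lemma}\label{lem:D}
Suppose that Assumption \ref{as1} holds, $x_k\to x^*$, and $\{\tau_k\}$ is nonincreasing. Then $\min\{D_k,D_{k+1},D_{k+2}\}$ is bounded uniformly in $k$.
\end{lemma}
\begin{proof}
Let $A=J(x^*)$, and let $L$ be a Lipschitz constant of $F$ on a ball containing all points $x_k$ and $x_k\pm s_k$. Then
\begin{equation}\label{eq:lin}
\mu\|s_k\|\le\|y_k\|\le L\|s_k\|,\qquad F(x_k\pm s_k)=F_k\pm As_k+o(\|s_k\|).
\end{equation}
If step $k$ is forward, then $\ip{d_k}{y_k}\ge(\mu/L)\|d_k\|\|y_k\|$, so \eqref{eq:dir} gives
\begin{equation}\label{eq:fw}
D_{k+1}\le1/\ell+L/\mu .
\end{equation}

\emph{Claim 1. There is no infinite set of indices $k$ along which steps $k$ and $k+1$ are backward, $D_{k+1}\ge D_k$, $D_{k+1}\to\infty$ and $\|s_{k+1}\|=O(\|F_{k+1}\|)$.}

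Along such a set,
\[
\|d_{k+1}-\beta_{k+1}d_k\|\le\|F_{k+1}\|/\ell=o(\|d_{k+1}\|).
\]
Hence $s_{k+1}/\|s_{k+1}\|-s_k/\|s_k\|\to0$, and eventually $\beta_{k+1}\|d_k\|\ge\frac12\|d_{k+1}\|$. With $D_{k+1}\ge D_k$, this gives $\beta_{k+1}\ge\frac12\|F_{k+1}\|/\|F_k\|$. Therefore
\[
\ip{F_{k+1}}{y_k}\ge\tfrac12\|F_{k+1}\|\|F_k\| .
\]
We also have $\ip{F_{k+1}}{y_k}\ge\|F_{k+1}\|^2-\|F_{k+1}\|\|F_k\|$. Adding four times the former inequality to the latter yields $5\ip{F_{k+1}}{y_k}\ge\|F_{k+1}\|\|y_k\|$. By \eqref{eq:lin} and the alignment of $s_k$ with $s_{k+1}$,
\[
\ip{F_{k+1}}{As_{k+1}}\ge(\mu/5-o(1))\|F_{k+1}\|\|s_{k+1}\| .
\]
Since $\|s_{k+1}\|=O(\|F_{k+1}\|)$, it follows that eventually
\[
f(x_{k+1}+s_{k+1})-f(x_{k+1}-s_{k+1})=2\ip{F_{k+1}}{As_{k+1}}+o(\|F_{k+1}\|\|s_{k+1}\|)>0 .
\]
Thus the forward trial step $-s_{k+1}$ satisfies \eqref{eq:ls}. It was tested first, so step $k+1$ is not backward. This proves Claim 1.

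\emph{Claim 2. There is $R$ such that $D_{k+1}\le\max\{R,D_k\}$ whenever steps $k$, $k+1$ and $k+2$ are backward.}

Otherwise $D_{k+1}>D_k$ and $D_{k+1}\to\infty$ along an infinite set of such indices. By Claim 1 we may assume that $\|s_{k+1}\|/\|F_{k+1}\|\to\infty$. Then $r:=\|F_{k+2}\|/\|F_{k+1}\|\to\infty$ and $\|s_{k+1}\|=O(\|F_{k+2}\|)$, by \eqref{eq:lin}. Step $k+1$ is backward, so $\ip{d_{k+1}}{y_{k+1}}<0$ and $\beta_{k+2}\ge r^2-r$. Hence, eventually,
\[
D_{k+2}\ge(r-1)D_{k+1}-1/\ell\ge D_{k+1}.
\]
The forward trial at step $k+1$ was rejected, so
\[
C_{k+1}+\tau_{k+1}<f(x_{k+1}-s_{k+1})+\sigma\|s_{k+1}\|^2=O(\|F_{k+2}\|^2).
\]
Since $\sigma\|s_{k+2}\|^2\le C_{k+2}+\tau_{k+2}\le2(C_{k+1}+\tau_{k+1})$, we obtain $\|s_{k+2}\|=O(\|F_{k+2}\|)$. The indices $k+1$ now contradict Claim 1. This proves Claim 2.

Enlarge $R$ so that $R\ge1/\ell+L/\mu\ge D_0$. If step $k$ or step $k+1$ is forward, the assertion follows from \eqref{eq:fw}. Otherwise, let $j\le k$ be the first index of the run of backward steps that contains $k$. Then $D_j\le R$. Applying Claim 2 at the indices $j,\dots,k-1$ gives $D_k\le R$.
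\end{proof}

The rate now follows by compactness. For a compactness proof of R-linear convergence of the scalar Barzilai--Borwein method on quadratics, see Yang and Yuan \cite{yy}.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\tau_{k+1}\le\vartheta\tau_k$ for all $k$, where $\vartheta\in(0,1)$. Then $x_k\to x^*$ R-linearly.
\end{theorem}
\begin{proof}
Put $U_k=C_k+2\tau_k/(1-\vartheta)$. By \eqref{eq:C},
\begin{equation}\label{eq:U}
U_k-U_{k+1}\ge\tau_k+(1-\eta_{\max})\Delta_k .
\end{equation}
Since $\frac12\mu^2\|x_k-x^*\|^2\le f_k\le U_k$, it suffices to find $m\ge2$ such that $U_{k+m}\le(1-1/m)U_k$ for all $k\ge m$.

If there is no such $m$, choose $k_m\ge m$ with $U_{k_m+m}>(1-1/m)U_{k_m}$. Fix $j\ge0$ and let $m\to\infty$. Then $U_{k_m+j}/U_{k_m}\to1$, and \eqref{eq:U} shows that $\tau_{k_m+j}$ and $\Delta_{k_m+j}$ are $o(U_{k_m})$. Consequently
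\[
f_{k_m+j+1}/U_{k_m}\to1,\qquad\|s_{k_m+j}\|^2/U_{k_m}\to0 .
\]
By Theorem \ref{thm:global} and Lemma \ref{lem:D}, we can choose $k_m'\in\{k_m+1,k_m+2,k_m+3\}$ so that $D_{k'_m}$ is bounded. These indices satisfy the hypotheses of Lemma \ref{lem:limit} with $\bar x=x^*$. This contradicts Lemma \ref{lem:key}.
\end{proof}

\begin{remark}
Neither theorem needs a Lipschitz Jacobian or a relation between $u$ and $\|J\|$. Both remain true if $\beta_k$ is replaced by $0$; then $D_k\le1/\ell$ and Lemma \ref{lem:D} is not needed. The proof of Theorem \ref{thm:global} also gives a statement without monotonicity. If the iterates are bounded and $F_k\not\to0$, then the inequality in \eqref{eq:main} fails at every accumulation point.
\end{remark}

\section{Examples of Stagnation}
In this section we take
\begin{equation}\label{eq:par}
\rho=\tfrac12,\qquad\tau_k=2^{-k},\qquad\eta_k\le\tfrac1{10},\qquad\sigma\in(0,1)\text{ fixed}.
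\end{equation}
The values of $\rho$ and $\tau_k$ are those used in \cite{m22}, and $\frac1{10}$ is the value of $\eta_{\min}$ there.

\begin{theorem}\label{thm:fail}
Assume \eqref{eq:par}, and fix $\theta\in(0,1)$ and $M>0$. For all sufficiently small $\ell$ and all $u\ge1$, each of the following properties is satisfied by a strongly monotone map $F$, with Lipschitz Jacobian and $\|J\|\le u$, on which Algorithm \ref{alg} converges from some $x_0$ to a point where $F\ne0$:
\begin{enumerate}
\item[(a)] $n=4$, $J(x)$ is symmetric, and $J(x)\succeq\theta\ell I$ for all $x$;
\item[(b)] $n=3$, $J(x)$ is symmetric, and $J(x)\succeq\frac15\ell I$ for all $x$;
\item[(c)] $n=6$, and $\lambda_{\min}(S(x))\ge M\ell+\frac1{17}\|K(x)\|$ for all $x$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) show that \eqref{eq:main} is sharp in the sense stated in the introduction. Part (b) shows that the alternative $n\le2$ in Assumption \ref{as2} does not extend to $n=3$.

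We prescribe the iterates and then interpolate $F$, a strategy familiar from counterexamples for quasi-Newton methods \cite{dai}. The iterates follow a periodic stalled orbit, normalized so that $\ell=1$.

\begin{lemma}\label{lem:real}
Let $A$ be a matrix, $v$ a vector with positive entries, and $\{\zeta_k\}_{k\ge1}$ a periodic sequence in $(0,1]^n$. Suppose that the vectors $z_k=\zeta_k\circ v$ have equal norms, that
\begin{equation}\label{eq:cyc}
\ip{v}{Az_k}=0,\qquad1/\zeta^i_{k+1}=\max\{1,(Az_k)^i/z_k^i\}\qquad\text{for all }i,k,
\end{equation}
and that
\begin{equation}\label{eq:launch}
\ip{v}{v/\zeta_1}>6\|v\|\|Av\| .
\end{equation}
Assume \eqref{eq:par}. Then for all sufficiently small $\ell$ and all $u\ge1$ there are a map $F$ and a point $x_0$ such that Algorithm \ref{alg} converges to $0$ and $F(0)\neq0$. The Jacobian is Lipschitz and has the form $J(x)=\ell(A+E(x))$, where $E(x)$ is symmetric and $-c_1\ell I\preceq E(x)\preceq c_1I$, with $c_1$ independent of $\ell$.
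\end{lemma}
\begin{proof}
Throughout, $\ell$ is small, and the positive constants $c_i$ and all $O$-constants are independent of $k$ and $\ell$.

\emph{Step lengths.} The hypotheses are invariant under positive scaling of $v$. Scale $v$ so that $\frac18<\sigma\|v\|^2\le\frac12$ and $\ell t$ is an integer power of $\frac12$, where $t=\sqrt{3/(4\sigma)}/\|z_1\|$. This is possible because $\|v\|$ may vary by a factor of two. Both $\|v\|$ and $t$ stay in fixed compact subsets of $(0,\infty)$. For $k\ge1$ put $t_k=2^{-\lceil k/2\rceil}t$. Then
\begin{equation}\label{eq:t}
\sigma t_k^2\|z_k\|^2\in\{\tfrac38\tau_k,\tfrac34\tau_k\},\qquad
\sum_{j\ge k}t_j\le4t_k,\qquad\sum_{j\ge1}t_j\|z_j\|<2\sqrt6\,\|v\| .
\end{equation}

\emph{Residuals and iterates.} By \eqref{eq:cyc} there is an index $i_k$ with $(Az_k)^{i_k}\le0$. Let $e_i$ denote the $i$th coordinate vector. For a constant $\kappa>0$ and $k\ge1$, define
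\[
p_k=(Az_k)/v+\kappa\ell t_ke_{i_k},\qquad
G_k=v\Big/\prod_{j\ge k}(\one-\ell t_jp_j),\qquad
x_k=\sum_{j\ge k}t_j\,\zeta_j\circ G_j ,
\]
where the product is componentwise. Then $G_{k+1}-G_k=-\ell t_k\,p_k\circ G_k$. As long as $\kappa\ell t\le1$, we have $G_k=v+O(\ell t_k)$ and
\[
\sum_ip_k^iG_k^iG_{k+1}^i=\ip{v}{Az_k}+O(\ell t_k)+\kappa\ell t_kG_k^{i_k}G_{k+1}^{i_k},
\]
with $O$-constants independent of $\kappa$. We fix $\kappa$ so large that this sum is positive for all small $\ell$. Then
\begin{equation}\label{eq:beta0}
\ip{G_{k+1}}{G_{k+1}-G_k}<0 .
\end{equation}
Furthermore, $\ip{v}{Ax_k}=O(\ell t_k^2)$ by \eqref{eq:cyc}, and
\[
r_k:=\frac{G_k-v}{\ell}-Ax_k=\sum_{j\ge k}t_j\bigl(p_j\circ G_j-A(\zeta_j\circ G_j)\bigr)=O(\ell t_k^2).
\]

For the first step put $h=\one/\zeta_1$, $G_0=G_1/(\one-\ell h)$ and $x_0=x_1+G_0$. Then $G_1-G_0=-\ell h\circ G_0$, so \eqref{eq:beta0} also holds for $k=0$. Let
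\[
m:=\frac{G_0-v}{\ell}-Ax_0=h\circ v-Av+O(\ell).
\]
Since $\ip{h\circ v}{z_j}>0$, it follows from \eqref{eq:t} and \eqref{eq:launch} that, for all $k\ge1$,
\begin{equation}\label{eq:sep}
\ip{m}{x_0-x_k}\ge\ip{h\circ v}{v}-(1+2\sqrt6)\|v\|\|Av\|-O(\ell)\ge c_2 .
\end{equation}
Letting $k\to\infty$ also gives $\ip{m}{x_0}\ge c_2$.

\emph{Interpolation.} The sum of the coordinates of $x_k$ decreases by at least $c_3t_k$ at step $k\ge1$, and by at least $c_3$ at step $0$. Hence, for a small constant $c_4$, the closed balls with centres $x_k$ and radii $c_4t_k$, $k\ge1$, are disjoint and exclude $x_0$. On the $k$th ball, $\|x\|$ is comparable to $t_k$. Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$, and put
\[
\psi(x)=\sum_{k\ge1}\chi\Bigl(\frac{x-x_k}{c_4t_k}\Bigr)\ip{r_k}{x-x_k}.
\]
On the $k$th ball, the derivatives of $\psi$ of order $j=0,1,2,3$ are $O(\ell t_k^{3-j})$. Thus $\psi$ is $C^2$ with Lipschitz Hessian, $\nabla^2\psi=O(\ell)$, $\nabla\psi(x)=O(\ell\|x\|^2)$ and $\nabla\psi(x_k)=r_k$.

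Let $\omega$ be a smooth nondecreasing function equal to $0$ on $(-\infty,-c_2/2]$ and to $1$ on $[0,\infty)$. Define
\[
F(x)=v+\ell\bigl(Ax+\nabla\psi(x)+\omega(\ip{m}{x-x_0})\,m\bigr).
\]
By \eqref{eq:sep}, $F(x_k)=G_k$ for all $k\ge0$, and $F(0)=v$. The Jacobian has the stated form, with $E=\nabla^2\psi+\omega'mm^T$.

The term containing $\omega$ is bounded and vanishes on a ball of fixed radius about $0$. So $F(x)=v+\ell Ax+O(\ell\|x\|^2)$ on all of $\R^n$, and
\[
f(x)-f(0)\ge\ip{v}{F(x)-v}\ge\ell\ip{v}{Ax}-O(\ell\|x\|^2).
\]
At $x=x_k\pm t'\zeta_k\circ G_k$, with $k\ge1$ and $t'\ge t_k$, we have $\|x\|=O(t')$ and $\ip{v}{Ax}=O(\ell t'^2)$. Therefore
\begin{equation}\label{eq:trial}
f(x_k\pm t'\zeta_k\circ G_k)-f(0)\ge-O(\ell t'^2).
\end{equation}
The estimates for $G_k$, $r_k$ and $\ip{v}{Ax_k}$ also give $f(x_k)-f(0)=O(\ell\tau_k)$ for all $k\ge0$.

\emph{The algorithm generates $\{x_k\}$.} We argue by induction. As long as the algorithm follows $\{x_k\}$, the numbers $\gamma_k=(C_k+\tau_k-f(0))/\tau_k$ satisfy
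\[
\gamma_0=1+O(\ell),\qquad\gamma_{k+1}=2q_k\gamma_k+1+O(\ell),\qquad q_k=1-1/Q_{k+1}\in[0,\tfrac1{10}] .
\]
Hence $0.9\le\gamma_k\le1.3$.

At $k=0$ the first trial step $-G_0$ is accepted, since $f(x_1)-f(0)+\sigma\|G_0\|^2\le\frac12+O(\ell)$. Its secant quotients form the vector $\ell h$. For $k\ge1$, the secant quotients of the step from $x_k$ to $x_{k+1}$ form the vector $\ell p_k/\zeta_k$. This agrees with $\ell(Az_k)/z_k$ except in coordinate $i_k$, where both vectors are at most $\ell$. We may assume that $\ell/\zeta^i_k\le1\le u$ for all $i,k$. So \eqref{eq:cyc} and \eqref{eq:beta0} give
\[
B_k=\ell^{-1}\operatorname{diag}(\zeta_k),\qquad\beta_k=0,\qquad d_k=-\ell^{-1}\zeta_k\circ G_k\qquad(k\ge1).
\]
It remains to check the line search at $k\ge1$. The number $\lambda=\ell t_k$ is one of the trial values, and $x_k+\lambda d_k=x_{k+1}$. By \eqref{eq:t},
\[
f(x_{k+1})-f(0)+\sigma\|\lambda d_k\|^2\le(\tfrac34+O(\ell))\tau_k<\gamma_k\tau_k ,
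\]
so this forward step passes \eqref{eq:ls}. Every earlier trial value has the form $\lambda=\ell t'$ with $t'\ge2t_k$. By \eqref{eq:trial} and \eqref{eq:t},
\[
f(x_k\pm\lambda d_k)-f(0)+\sigma\|\lambda d_k\|^2\ge(1-O(\ell))\sigma t'^2\|z_k\|^2\ge(\tfrac32-O(\ell))\tau_k>\gamma_k\tau_k .
\]
Both signs are therefore rejected. This completes the induction, and $x_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
In each case we choose a permutation matrix $\Pi$, a vector $v=\Pi v$, and vectors $\zeta_1$ and $w$ depending on a small number $\varepsilon>0$. With $z=\zeta_1\circ v$, they satisfy
\begin{equation}\label{eq:data}
\ip{v}{w}=0,\qquad1/(\Pi\zeta_1)^i=\max\{1,w^i/z^i\}\quad\text{for all }i .
\end{equation}
We put $\zeta_k=\Pi^{k-1}\zeta_1$ and construct $A$ with $Az_k=\Pi^{k-1}w$. Then the $z_k$ have equal norms and \eqref{eq:cyc} holds. After checking \eqref{eq:launch}, we fix $\varepsilon$ and apply Lemma \ref{lem:real}. For small $\ell$, the lemma also gives $\|J\|\le1\le u$.

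In cases (a) and (b), $\Pi$ is an involution. For a constant $\theta'>0$ put
\[
z_\pm=z\pm\Pi z,\qquad g_\pm=w\pm\Pi w-\theta'z_\pm,\qquad
A=\theta'I+\frac{g_+g_+^T}{\ip{g_+}{z_+}}+\frac{g_-g_-^T}{\ip{g_-}{z_-}} .
\]
Vectors with different subscripts $\pm$ are orthogonal. So if both denominators are positive, then $A$ is symmetric, $A\succeq\theta'I$, $Az=w$ and $A\Pi z=\Pi w$. Since $\ip{g_-}{v}=0$ and $\ip{g_+}{v}=-\theta'\ip{z_+}{v}$, we also have
\begin{equation}\label{eq:Av}
Av=\theta'v-\theta'\frac{\ip{z_+}{v}}{\ip{g_+}{z_+}}\,g_+ .
\end{equation}

(a) Take $\theta'\in(\theta,1)$. Let $\Pi$ exchange coordinates $1,3$ and coordinates $2,4$, and let
\[
v=(1,\varepsilon,1,\varepsilon),\qquad\zeta_1=(1,1,\varepsilon,\varepsilon^5),\qquad
w=(\varepsilon^{-1},\varepsilon^{-4},0,-\varepsilon^{-4}-\varepsilon^{-2}).
\]
Then $z=(1,\varepsilon,\varepsilon,\varepsilon^6)$, and \eqref{eq:data} holds. We have $w+\Pi w=(\varepsilon^{-1},-\varepsilon^{-2},\varepsilon^{-1},-\varepsilon^{-2})$ and $\ip{w+\Pi w}{z_+}=2(1-\varepsilon^4)$. As $\varepsilon\to0$, therefore, $\ip{g_+}{z_+}\to2(1-\theta')>0$, while $\ip{g_-}{z_-}\to+\infty$. By \eqref{eq:Av}, $\|Av\|=O(\varepsilon^{-2})$, whereas $\ip{v}{v/\zeta_1}\ge\varepsilon^{-3}$. So \eqref{eq:launch} holds for small $\varepsilon$. Lemma \ref{lem:real} gives a symmetric Jacobian with $J\succeq\ell(\theta'-c_1\ell)I\succeq\theta\ell I$.

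(b) Take $\theta'=\frac14$. Let $\Pi$ exchange coordinates $2,3$, and let
\[
v=\one,\qquad\zeta_1=(1,1,\varepsilon),\qquad w=(1,\varepsilon^{-1},-1-\varepsilon^{-1}).
\]
Again \eqref{eq:data} holds. Now $w+\Pi w=(2,-1,-1)$, $\ip{g_+}{z_+}\to\frac12$ and $\ip{g_-}{z_-}\to+\infty$. Thus $\|Av\|=O(1)$, whereas $\ip{v}{v/\zeta_1}\ge\varepsilon^{-1}$. We conclude as in (a).

(c) Let $P$ be the cyclic shift $P(a,b,c)=(c,a,b)$ on $\R^3$. Put $W=P^T-P$, $\Pi=\operatorname{diag}(P,P)$, and
\[
\hat A=\begin{pmatrix}5I+4W&-7I-4W\\-I-4W&5I+4W\end{pmatrix},\qquad\hat z=(1,0,0,0,1,1).
\]
The matrix $\hat A$ commutes with $\Pi$, and $\hat A\hat z=(5,-15,1,-1,13,-3)$. Its symmetric part is $\bigl(\begin{smallmatrix}5I&-4I\\-4I&5I\end{smallmatrix}\bigr)$, with least eigenvalue $1$. Since $\|W\|=\sqrt3$, its skew-symmetric part has norm at most $8\sqrt3+3<17$. Take
\[
v=\one,\qquad\zeta_1=\bigl(1,\ \varepsilon^2/5,\ \varepsilon/5,\ \varepsilon/13,\ 1,\ 1\bigr),\qquad w=\varepsilon^{-1}\hat A\hat z .
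\]
Then \eqref{eq:data} holds. Let $Z$ have columns $z,\Pi z,\Pi^2z$, and let $\hat Z$ have columns $\hat z,\Pi\hat z,\Pi^2\hat z$. As $\varepsilon\to0$, $Z$ tends to $\hat Z$, which has rank three. Hence
\[
T=I+(\hat Z-Z)(Z^TZ)^{-1}Z^T
\]
satisfies $TZ=\hat Z$ and $T\to I$. The matrix $A=\varepsilon^{-1}\hat AT$ satisfies $Az_k=\Pi^{k-1}w$. Also $\|Av\|=O(\varepsilon^{-1})$ and $\ip{v}{v/\zeta_1}\ge5\varepsilon^{-2}$, so \eqref{eq:launch} holds for small $\varepsilon$. For the map given by Lemma \ref{lem:real},
\[
\lambda_{\min}(S(x))-\frac{\|K(x)\|}{17}\ge\frac\ell\varepsilon\Bigl(1-\frac{8\sqrt3+3}{17}-o(1)\Bigr)-c_1\ell^2 ,
\]
where $o(1)$ refers to $\varepsilon\to0$. Choosing first $\varepsilon$ and then $\ell$ small makes the right side at least $M\ell$.
\end{proof}

\begin{remark}
These maps have a solution, bounded level sets and a Lipschitz Jacobian. They therefore satisfy the assumptions of \cite{m22}, and the second alternative in \eqref{eq:alt} cannot be removed. Since $\beta_k=0$ along the constructed iterates, the examples also apply to the method without the HS--PRP term.
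\end{remark}

\section{Conclusion}
Individual multivariate spectral directions can be orthogonal to $\nabla f$, but under \eqref{eq:main} the secant rule does not let this persist. The method \texttt{hybrid+} then converges globally, and R-linearly for geometric tolerances, without projections, restarts or extra evaluations. For gradient systems it suffices that the lower safeguard not exceed the modulus of strong convexity, and this bound cannot be relaxed by any constant factor. For nonsymmetric systems, strong monotonicity alone is not enough.

Several points remain open. The best coefficient of $\|K\|$ in \eqref{eq:main} is only located between $1/17$ and $1$. The rate in Theorem \ref{thm:rate} is not explicit. Our examples are nonlinear and use the parameters \eqref{eq:par}, and we have not determined whether stagnation occurs from an open set of starting points.

\end{document}
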